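\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}

\begin{document}
\title{Global Convergence of an Oscillating Tempered EM on Balanced, Tight and Nearly Orthogonal Clusters; Application to Random and to Whitened Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tempered Expectation Maximisation (EM) algorithm is meant to escape poor local maxima, yet its convergence theory only promises a critical point. Experiments suggest that oscillating temperatures work well because each oscillation keeps the correct decisions and reopens the others. We prove that this mechanism can deliver the global maximum. We fit $K$ Gaussians with equal weights and known variance to $K$ clusters that are nearly balanced, nearly orthogonal and of radius polynomially small in $K$, for $K$ large. We give an explicit periodic profile of positive temperatures, with one arbitrarily small random perturbation of the centroids per period. From any initialisation, with high probability, $O(\ln K)$ periods followed by the ordinary EM lead to the global maximum of the likelihood. No component is added, pruned or re-seeded, and the likelihood is never evaluated. The conditions hold for well-separated mixtures with random means in dimension polylogarithmic in $K$, and, after whitening, for any affinely independent means when the clusters are balanced and tight enough. On the same data, no constant temperature is globally convergent, and the algorithm misses a fixed fraction of the clusters if it is not reheated.
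\end{abstract}

\section{Introduction}

The EM algorithm \cite{DLR} is the standard way to fit a mixture model, and its dependence on the initialisation is its best known weakness. For two balanced Gaussians, it converges globally \cite{XHM,DTZ}. For $K\geq3$ components, Jin et al.\ \cite{Jin} showed that it can fail even with equal weights, known variance and arbitrarily large separation. In their examples, a random start succeeds with probability $e^{-\Omega(K)}$. The bad maxima put several centroids on one cluster and one centroid on several clusters \cite{Chen}. Guarantees for many components therefore assume a good initialisation \cite{KC}, or use of order $K\ln K$ components, with pruning \cite{DS} or with gradient updates \cite{Zhou}. In dimension one, estimating the weights restores the global convergence of the population EM, with escape times that can be exponential in the squared separation \cite{Uni}.

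Tempering is an older remedy, which leaves the model as it is. It comes from deterministic annealing \cite{RGF,Rose}, and was applied to the E step by Ueda and Nakano \cite{UN} with a decreasing temperature. Non-monotone profiles were proposed in \cite{NG,AC}. Lartigue, Durrleman and Allassonni\`ere \cite{LDA} proved that the usual convergence towards critical points survives under any profile that tends to 1. They also found experimentally that an oscillating profile recovers Gaussian clusters much more often than a decreasing one. Their explanation is that cold phases lock in the good decisions while hot phases let the algorithm reconsider the rest, and they ask for efficient profiles. To our knowledge, no published theorem supports this explanation, or shows that a temperature profile can repair the EM for many components. A recent analysis of annealing on Gaussian mixtures \cite{FLG} concerns a different problem, mode collapse in variational inference.

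In this paper, we construct such a profile and prove that it finds the global maximum. The data must form a large number $K$ of tight clusters, with nearly equal sizes and nearly orthogonal means. The algorithm is the tempered EM with exactly $K$ components, equal weights and known variance. Our only addition is a Gaussian perturbation of arbitrarily small size $\eta$, once per period, which separates coincident centroids. Such perturbations are customary in deterministic annealing \cite{Rose}. Each period locks in a fixed fraction of the remaining clusters on average and releases none of those already found. All are found within $O(\ln K\,\ln(K/\eta))$ steps.

The difficulty is that a cluster holding two centroids is fitted as well as a cluster holding one, and that a single temperature acts on all centroids at once. We show that three hot--cold oscillations tell the two situations apart. They detach every centroid that shares its cluster or straddles several, and they keep all the others. The general idea of alternating partial heating and quenching is known in combinatorial optimisation as thermal cycling \cite{Mobius}, where the better of the old and new solutions is retained. Here there is no acceptance test, and the selection is made by the dynamics.

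The mixtures that we consider are easy to learn by other methods, such as spectral projection \cite{VW}. Our subject is what the temperature can do for the EM, which does get trapped on them.

Section \ref{s:osc} defines the profile and states the main theorem. Section \ref{s:cold} shows what happens without reheating. Section \ref{s:res} checks the conditions on two families of Gaussian mixtures, and Section \ref{s:disc} concludes. The full proof of the main theorem is in Appendix \ref{s:proof}.

\section{Materials and Methods}

\subsection{Oscillating Tempered EM and Its Global Convergence}\label{s:osc}

\subsubsection{Context and Motivation}

We observe $x_1,\dots,x_N\in\R^d$ and fit the mixture $\frac1K\sum_k\mathcal N(\mu_k,\sigma^2I_d)$. Up to a constant, the average log-likelihood of the centroids $\mu=(\mu_1,\dots,\mu_K)$ is
\[
L(\mu)=\frac1N\sum_{i=1}^N\ln\sum_{k=1}^K e^{-\norm{x_i-\mu_k}^2/(2\sigma^2)}.
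\]
For a temperature $T>0$, put $\beta=1/(\sigma^2T)$. One step $F_\beta$ of the tempered EM is
\begin{equation}\label{e:step}
s_{ik}=\ip{\mu_k,x_i}-\tfrac12\norm{\mu_k}^2,\qquad
w_{ik}=\frac{e^{\beta s_{ik}}}{\sum_l e^{\beta s_{il}}},\qquad
\mu_k'=\frac{\sum_i w_{ik}x_i}{\sum_i w_{ik}}.
\end{equation}
We call $s_{ik}$ a score and $w_{ik}$ a responsibility. The ordinary EM is $T=1$. We choose the origin and the unit of length so that $\sum_ix_i=0$ and $\operatorname{tr}\Sigma=1$, where $\Sigma=\frac1N\sum_ix_ix_i^T$. We write $\lambda=\operatorname{tr}\Sigma^2$.

Let $A$ be an absolute constant, fixed in Appendix \ref{s:progress}. Choose any $\eta$ with $0<\eta\leq K^{-10}/d$, and set
\[
\ell=\ln K,\qquad \eps=\ell^{-2A},\qquad \kappa=\frac{A\ln\ell}{\ell},\qquad h=\eta K^{-10},\qquad J=\lceil\log_2(K^8/\eta)\rceil .
\]
The profile is built from three operations.
\begin{itemize}
\item The \emph{quench} $Q$ adds $\eta\xi_k$ to each $\mu_k$, with fresh independent $\xi_k\sim\mathcal N(0,I_d)$. It then applies $F_\beta$ with $\beta=\beta_Q:=K^6/\eta$.
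\item The \emph{swing} $S_\gamma$ applies the very hot step $F_h$, then the very cold step $F_{\gamma/(\lambda h)}$.
\item The \emph{rest} $R$ applies $F_{200\ell}$.
\end{itemize}
One \emph{period} consists of
\begin{equation}\label{e:period}
Q,\ S_{\gamma_1},\ S_{\gamma_2},\ S_{\gamma_3},\ R,\quad\text{followed by $J$ repetitions of }(S_\ell,R),
\end{equation}
in this order, where
\[
\gamma_1=\ln(\kappa K),\qquad \gamma_2=\frac{1+2\kappa}{\kappa}\ln(\eps K),\qquad \gamma_3=\frac1{\eps\ell^4}.
\]
The \emph{oscillating EM} applies $F_h$ twice, runs $\lceil A\ell\rceil$ periods, and then keeps $T=1$ with no further perturbation.

\subsubsection{Theorem}

\begin{Theorem}[Global convergence of the oscillating EM]\label{t:main}
There are absolute constants $A$ and $K_0$ with the following property. Let $K\geq K_0$ and $\sigma\leq1/K$. Assume that the indices of the observations can be partitioned into clusters $C_1,\dots,C_K$, with proportions $p_j$ and empirical means $m_j$, that satisfy:
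\begin{itemize}
\item[] \textbf{D1 (balance).} $|Kp_j-1|\leq\eps$ for all $j$.
\item[] \textbf{D2 (near orthogonality).} For all $j,j'$, all $i\in C_j$ and all $i'\in C_{j'}$,
\[
\big|\ip{x_i,x_{i'}}-\one_{j=j'}\big|\leq\eps,\qquad
\big|\lambda^{-1}\ip{x_i,\Sigma x_{i'}}-\one_{j=j'}\big|\leq\eps .
\]
\item[] \textbf{D3 (tightness).} $\norm{x_i-m_j}\leq K^{-7}/\sqrt{\ln N}$ for all $j$ and all $i\in C_j$.
\end{itemize}
Then $L$ has a unique global maximiser $\hat\mu$, up to relabelling. For every initialisation, with probability at least $1-K^{-1/3}$ over the perturbations:
\begin{itemize}
\item[(i)] at the end of the last period, that is after $O(\ln K\,\ln(K/\eta))$ steps, every $m_j$ is within distance $5K^{-2}$ of exactly one centroid;
\item[(ii)] the later iterates converge to $\hat\mu$, suitably relabelled, and each step divides $\max_k\norm{\mu_k-\hat\mu_k}$ by at least 2.
\end{itemize}
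\end{Theorem}

\begin{Remark}\leavevmode
\begin{itemize}
\item The profile is fixed in advance. It sees the data only through the unit of length and the number $\lambda$. It is positive and eventually equal to 1, so it is among the profiles allowed in \cite{LDA}.
\item Some perturbation is unavoidable, since \eqref{e:step} never separates equal centroids. Its size only enters the number of steps through $\ln(1/\eta)$.
\item The first two steps send all centroids close to the barycentre, which is why the initialisation does not matter. Theorem \ref{t:cold} shows that this reset does not solve the problem by itself.
\item Condition D2 does not require linearly independent means. The number of clusters may exceed every power of the dimension, see Section \ref{s:random}.
\end{itemize}
\end{Remark}

\subsubsection{Sketch of Proof}

After any step, $\mu_k=\sum_ia_{ki}x_i$, where $a_{ki}=w_{ik}/\sum_{i'}w_{i'k}$. We call
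\[
P_{kj}=\sum_{i\in C_j}a_{ki}
\]
the \emph{share} of cluster $j$ in centroid $k$. The shares of a centroid sum to 1. Centroid $k$ is \emph{pure} on $j$ if $P_{kj}\geq1-K^{-2}$. At the start of a period, some clusters are \emph{locked}, each with its own pure centroid. The $u$ other clusters are \emph{free}, and the $u$ remaining centroids nearly coincide at their barycentre.

\medskip\noindent\textbf{Quenching.} The quench gives each free cluster to a random free centroid. A centroid that receives one cluster becomes pure on it. A centroid that receives none becomes pure on the cluster that it missed most narrowly, possibly as a duplicate. A centroid that receives several has all its shares below $0.6$. Let $n_j$ be the number of centroids that are pure on $j$. On average, a fixed fraction of the free clusters have $n_j=1$.

\medskip\noindent\textbf{Selecting.} A swing cancels the term $\norm{\mu_k}^2/2$ in the scores. It acts on the shares, approximately, as
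\[
P'_{kj}\ \propto\ \frac{e^{\gamma P_{kj}}}{\sum_le^{\gamma P_{lj}}}.
\]
The numerator favours large shares, and the denominator penalises crowded clusters. After $S_{\gamma_1}$, a pure centroid that is alone on its cluster has a larger share than any duplicate, by a factor $1+\Omega(\kappa)$. The threshold between the two cases is known in advance. The swing $S_{\gamma_2}$ turns this small gap into a ratio of order $\ell^6$. Finally, $S_{\gamma_3}$ is very cold for shares above the gap and very hot for shares below it. The clusters with $n_j=1$ become locked, and all other centroids go to the barycentre of the remaining clusters.

\medskip\noindent\textbf{Forgetting.} The free centroids still differ slightly, in a way that reflects their past. Each pair $(S_\ell,R)$ halves a bound on these differences and keeps the locked clusters. After $J$ pairs, the differences are negligible compared to $\eta$, so the next quench is a fresh trial. The expected number of free clusters thus decreases geometrically.

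\subsection{Tempered EM without Reheating}\label{s:cold}

\subsubsection{Context and Motivation}

Theorem \ref{t:main} is only informative if the same data can defeat simpler profiles. We show that temperatures that stay high never separate the centroids, and that temperatures that stay low never repair the errors of the first quench. The two ranges together cover all temperatures.

\subsubsection{Theorem and Proof}

\begin{Theorem}\label{t:cold}
There is an absolute constant $\delta>0$ such that the following holds under the hypotheses of Theorem \ref{t:main}, after increasing $K_0$. Start with all centroids at the barycentre $0$.
\begin{itemize}
\item[(i)] Apply any steps with $\beta\leq\ell^2$, each preceded by arbitrary perturbations of norm at most $1/K$. Then all shares remain below $2/K$ forever.
\item[(ii)] Apply a quench, with any $\beta\geq\beta_Q$. Then apply any steps with $\beta\geq\ell^2$, each preceded by arbitrary perturbations of norm at most $1/K$. With probability $1-O(K^{-1/2})$, after every step, at least $\delta K$ of the means $m_j$ have no centroid within distance $0.1$.
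\end{itemize}
\end{Theorem}

Since $\sigma^{-2}\geq\ell^2$, part (ii) covers the ordinary EM after the quench. It also covers every continuation with non-increasing temperature. The two parts show that each constant temperature fails from some initialisation.

\begin{proof}
(i) If all shares are at most $2/K$, all scores are $O(\eps)$ by D2. Since $\ell^2\eps\to0$, all responsibilities are $(1+o(1))/K$. The new shares are then $(1+o(1))/K$.

(ii) We use Lemmas \ref{l:quench} and \ref{l:progress} of the appendix, with $u=K$. With probability $1-O(K^{-1/2})$, at least $s=\lceil\alpha K\rceil$ centroids win no cluster. Condition on the set of centroids that win something, and on their perturbations. The other perturbations are then independent and identically distributed, each being conditioned to lose on every cluster. Hence the clusters on which these centroids land are also independent and identically distributed.

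Select $s$ of them. By concavity, the expected number of distinct clusters that they occupy is at most $K(1-(1-1/K)^s)\leq s-\alpha^2K/4$. By the bounded differences inequality \cite{BLM}, this number is at most $s-\delta K$ with probability $1-e^{-\Omega(K)}$, where $\delta=\alpha^2/8$. It remains to show that these $s$ centroids stay pure on their clusters forever.

Suppose that they are pure after some step. Let $\pi_k=\frac1N\sum_iw_{ik}$, so that $\sum_k\pi_k=1$ and $\sum_k\pi_kP_{kj}=p_j$. For each centroid, pick a cluster carrying its largest share. At most $K-\delta K$ clusters are picked, so
\[
\sum_k\pi_k\max_jP_{kj}\leq(1-\delta)(1+\eps)\leq1-\delta/2 .
\]
Some centroid therefore has $\sum_jP_{kj}^2\leq1-\delta/2$. By \eqref{e:score} below, its score at every observation is at least $-\frac12+\frac\delta4-o(1)$. A pure centroid has score $-\frac12+o(1)$ outside its cluster, so its responsibilities there are at most $e^{-\beta\delta/5}$. Inside its cluster, its score is within $o(1)$ of the largest possible value $\norm{x_i}^2/2$, so its responsibilities are at least $e^{-o(\beta)}/K$. Since $\beta\geq\ell^2$, it is still pure after the next step.
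\end{proof}

\section{Results}\label{s:res}

We now exhibit two families of mixtures to which both theorems apply.

\subsection{Application to Mixtures with Random Means}\label{s:random}

\begin{Proposition}
Let $\nu_1,\dots,\nu_K$ be independent $\mathcal N(0,I_d/d)$ vectors, and draw $N$ independent observations from $\frac1K\sum_j\mathcal N(\nu_j,\sigma^2I_d)$. Assume that $K$ is large and that
\[
d\geq(\ln K)^{4A+2},\qquad N\geq K(\ln K)^{4A+2},\qquad \sigma^2(d+\ln N)\ln N\leq K^{-15}.
\]
With probability at least $1-1/K$, the centred and rescaled data satisfy the hypotheses of Theorem \ref{t:main}, with the true labels as clusters.
\end{Proposition}

\begin{proof}
Put $\eps'=\eps/\sqrt\ell$ and $\lambda_0=1/K+1/d$. All estimates below follow from Gaussian or Bernstein tail bounds and a union bound, and hold together with the stated probability. We have $Kp_j=1+O(\eps')$ and $\ip{\nu_j,\nu_{j'}}=\one_{j=j'}+O(\eps')$. All noise vectors have norm $O(K^{-7.5}/\sqrt{\ln N})$. This gives D1 and D3.

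Let $V=\sum_lp_l\nu_l\nu_l^T$, and condition on the labels, on $\nu_j$ and on $\nu_{j'}$. For $l\notin\{j,j'\}$, the products $\ip{\nu_j,\nu_l}\ip{\nu_l,\nu_{j'}}$ are independent, with mean $\ip{\nu_j,\nu_{j'}}/d$ and sub-exponential norm $O(1/d)$. Their weighted sum deviates from its mean by $O(\sqrt{\ell/K}/d)$. The terms $l\in\{j,j'\}$ contribute $(\one_{j=j'}+O(\eps'))/K$. Hence
\[
\ip{\nu_j,V\nu_{j'}}=\lambda_0\big(\one_{j=j'}+O(\eps')\big).
\]
Let $\bar\nu=\sum_lp_l\nu_l$. By averaging, both estimates still hold with $\nu_j-\bar\nu$ in place of $\nu_j$. Moreover, $\ip{\nu_j,\bar\nu}$ and $\norm{\bar\nu}^2$ are $O(1/K+\sqrt{\ell/(Kd)})$. Replacing $V$ by $V-\bar\nu\bar\nu^T$ thus costs $O(\lambda_0\ell/K)$. Replacing the means by the observations costs $O(K^{-7})$. Averaging the diagonal entries gives $\operatorname{tr}\Sigma=1+O(\eps')$ and $\operatorname{tr}\Sigma^2=\lambda_0(1+O(\eps'))$. After rescaling, D2 holds with error $O(\eps')\leq\eps$, and the standard deviation is below $1/K$.
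\end{proof}

\subsection{Application to Whitened Mixtures}

A standard preprocessing step removes the need for orthogonality. By \emph{whitening}, we mean centring the data, projecting them on their first $K-1$ principal axes, and rescaling these axes so that $\Sigma=I_{K-1}/(K-1)$.

\begin{Proposition}
Let $K$ be large. Fix affinely independent points $\nu_1,\dots,\nu_K$ and clusters with $|Kp_j-1|\leq\eps/3$. There is $r>0$ such that, whenever $\norm{x_i-\nu_j}\leq r$ for all $j$ and all $i\in C_j$, the whitened data satisfy D1--D3.
\end{Proposition}

\begin{proof}
After whitening, $\lambda=1/(K-1)$ and the two conditions in D2 coincide. The Gram matrix of the whitened data is $N/(K-1)$ times the orthogonal projector on the first $K-1$ left singular vectors of the centred data matrix. For $r=0$, these vectors span the centred functions of $i$ that are constant on clusters. The Gram entries are then $(\one_{j=j'}/p_j-1)/(K-1)$, which are within $\eps/2$ of $\one_{j=j'}$. The projector is continuous in the data at this point, since the $(K-1)$-th singular value is positive and the next one is zero. So D2 and D3 hold for small $r$.
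\end{proof}

The oscillating EM, run on the whitened data with any $\sigma\leq1/K$, therefore recovers the clusters whatever the shape of the simplex formed by their means.

\section{Discussion and Conclusions}\label{s:disc}

We gave an explicit temperature profile under which the tempered EM, with an arbitrarily small perturbation, reaches the global maximum for balanced, tight and nearly orthogonal clusters. The proof follows the picture proposed in \cite{LDA}: cold steps make decisions, and the following oscillations keep the correct ones and undo the rest. It also identifies how an algorithm that never compares likelihoods can recognise a correct decision. A centroid that shares its cluster receives less mass from it, and a well-chosen temperature amplifies this deficit.

The result has clear limits. The constants $A$ and $K_0$ are very large and the temperatures are extreme, so the profile is not a practical tuning. The selection step relies on equal cluster sizes. Condition D3 serves to keep the quench from cutting a cluster in two, and we do not know how far it can be relaxed. Finally, Theorem \ref{t:cold} does not cover a decreasing profile that is perturbed while it cools slowly through the first instability of the barycentre. We expect such profiles to fail too, but we have not proved it.

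\appendix
\section{Proof of the Main Theorem}\label{s:proof}

Throughout, $K$ is large and $o(1)$ refers to $K\to\infty$. All estimates are uniform in the data, in $\eta$ and in the state of the algorithm. After any step, the centroids lie in the convex hull of the data, and all points of this hull have norm at most 2. By D2, for $i\in C_j$,
\begin{equation}\label{e:score}
s_{ik}=P_{kj}-\frac12\sum_{j'}P_{kj'}^2+O(\eps),\qquad
\big|\lambda^{-1}\ip{\mu_k,\Sigma x_i}-P_{kj}\big|\leq\eps .
\end{equation}
Also, $\lambda=N^{-2}\sum_{i,i'}\ip{x_i,x_{i'}}^2\geq(1-\eps)^2\sum_jp_j^2\geq1/(2K)$.

\subsection{Swings and Rests}

\begin{Lemma}[Swing]\label{l:swing}
Let $1\leq\gamma\leq\sqrt K$. In the second step of $S_\gamma$, the responsibilities are proportional, in $k$, to
\begin{equation}\label{e:swingexact}
\exp\big(\gamma\lambda^{-1}\ip{\mu_k,\Sigma x_i}+e_{ik}\big),\qquad |e_{ik}|\leq\eta K^{-8},
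\end{equation}
where $\mu$ is the state before the swing. Consequently, with $Z_j=\sum_le^{\gamma P_{lj}}$ and $i\in C_j$,
\begin{equation}\label{e:swing}
w_{ik}=e^{O(\gamma\eps)}\,\frac{e^{\gamma P_{kj}}}{Z_j},\qquad
P'_{kj}=e^{O(\gamma\eps)}\,\frac{e^{\gamma P_{kj}}/Z_j}{\sum_{j'}e^{\gamma P_{kj'}}/Z_{j'}} .
\end{equation}
\end{Lemma}

\begin{proof}
In the hot step, $Kw_{ik}=1+h(s_{ik}-\frac1K\sum_ls_{il})+O(h^2)$. The data are centred, so the new centroids are $h\Sigma(\mu_k-\bar\mu)+O(h^2)$, with $\bar\mu=\frac1K\sum_l\mu_l$. Their scores, multiplied by $\gamma/(\lambda h)$, equal $\gamma\lambda^{-1}\ip{\mu_k-\bar\mu,\Sigma x_i}+O(\gamma h/\lambda)$. The term in $\bar\mu$ does not depend on $k$, and $\gamma h/\lambda\leq2\eta K^{-8.5}$. This proves \eqref{e:swingexact}. Then \eqref{e:swing} follows from \eqref{e:score} and D1.
\end{proof}

We call the denominator of $P'_{kj}$ in \eqref{e:swing} the \emph{row sum} of $k$. Note that $Z_j\geq K$ always.

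Consider a state in which some centroids are declared locked and are matched with distinct clusters, also called locked. Let $U$ be the set of the other, free, clusters, and let $u=|U|$. There are $u$ free centroids. Let $\rho$ be the largest share of a free centroid, and define the \emph{spread}
\[
D=\max_{k,l\text{ free}}\ \max_i\,\big|\ln(a_{ki}/a_{li})\big| ,
\]
with $\rho=D=0$ if $u=0$. A free centroid is \emph{uniform} if $|uP_{kj}-1|\leq0.01$ for all $j\in U$ and its shares outside $U$ sum to at most $K^{-2}$. The state is \emph{settled} if $u\neq1$, each locked centroid is pure on its cluster, each free centroid is uniform, and $D\leq\ell^{-2}$. It is \emph{ready} if moreover $D\leq3\eta K^{-8}$. Two steps $F_h$ from any initialisation give $a_{ki}=(1+O(h))/N$, which is a ready state with $u=K$.

If $D\leq1$, then $|a_{ki}-a_{li}|\leq2Da_{li}$ for free $k,l$. By D2, for all $i$,
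\begin{equation}\label{e:diff}
|\ip{\mu_k-\mu_l,x_i}|\leq2D(\rho+\eps),\qquad
\lambda^{-1}|\ip{\mu_k-\mu_l,\Sigma x_i}|\leq2D(\rho+\eps).
\end{equation}
If $\ln(w_{ik}/w_{il})$ stays within $t$ of a constant as $i$ varies, then $|\ln(a'_{ki}/a'_{li})|\leq2t$. The new spread therefore satisfies
\begin{equation}\label{e:spread}
D'\leq800\,\ell D(\rho+\eps)\ \text{ after }R,\qquad
D'\leq4\gamma D(\rho+\eps)+4\eta K^{-8}\ \text{ after }S_\gamma .
\end{equation}

\begin{Lemma}[Rest]\label{l:rest}
Assume that $u\neq1$, that $D\leq1$ and that $D(\rho+\eps)=O(\ell^{-4})$. Assume that each locked centroid has share at least $0.3$ in its cluster and at most $K^{-0.4}$ in every other. Assume that each free centroid is uniform or has all shares at most $K^{-0.4}$. Then $R$ gives a settled state with the same locked pairs.
\end{Lemma}

\begin{proof}
By \eqref{e:score}, a locked centroid has score at least $0.255-o(1)$ on its cluster and at most $-0.045+o(1)$ elsewhere. A free centroid has score at most $o(1)$ on locked clusters and at least $-o(1)$ on free clusters. Hence:
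\begin{equation}\label{e:margin}
\parbox{0.85\linewidth}{on a locked cluster, its own centroid leads all others by at least $0.25$; on a free cluster, every free centroid leads every locked centroid by at least $0.04$.}
\end{equation}
With $\beta=200\ell$, the losing centroids have responsibilities at most $K^{-8}$. The centroids are convex combinations of the data, so \eqref{e:diff} shows that the scores of two free centroids differ by at most $4D(\rho+\eps)=O(\ell^{-4})$. Each free centroid thus has responsibility $(1+o(1))/u$ on the free clusters. By D1, the locked centroids become pure and the free ones become uniform. Finally, \eqref{e:spread} gives $D'=O(\ell^{-3})$.
\end{proof}

\begin{Lemma}[Forgetting]\label{l:forget}
From a settled state, $J$ repetitions of $(S_\ell,R)$ give a ready state with the same locked pairs.
\end{Lemma}

\begin{proof}
Apply \eqref{e:swing} with $\gamma=\ell$. For a locked cluster, $Z_j=(2+o(1))K$. For a free cluster,
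\[
K\leq Z_j\leq(1+o(1))K+u(K^{1.01/u}-1)\leq(1+o(1))K+2K^{0.505},
\]
because $u\mapsto u(K^{1.01/u}-1)$ decreases and $u\geq2$. All row sums are thus at least $\frac12-o(1)$. In the row sum of a locked centroid, its cluster contributes $\frac12+o(1)$ and the others contribute at most $1+o(1)$ in total. Its own share becomes at least $0.3$ and its other shares are $O(1/K)$. The shares of a free centroid become at most $3K^{-0.495}\leq K^{-0.4}\leq\eps$.

By \eqref{e:spread}, the spread after the swing is $D'\leq8\ell D+4\eta K^{-8}\leq9/\ell$. Lemma \ref{l:rest} applies, and after the rest the spread is at most
\[
1600\,\ell\eps\,(8\ell D+4\eta K^{-8})\leq D/2+\eta K^{-8}.
\]
After $J$ repetitions, it is at most $2^{-J}+2\eta K^{-8}\leq3\eta K^{-8}$.
\end{proof}

\subsection{The Quench}

Call a state \emph{quenched} if each centroid is either pure or \emph{mixed}, meaning that all its shares are at most $0.6$, and if each cluster has a share above $K^{-2}$ in at most one mixed centroid.

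Take a ready state with $u\geq2$, and let $\mu_*$ be one of the free centroids. For free $k$ and $j\in U$, define
\[
X_{kj}=\ip{\xi_k,m_j-\mu_*},\qquad
\Delta_{kj}=X_{kj}-\max_{l\text{ free},\,l\neq k}X_{lj},\qquad
I_k=\{j\in U:\Delta_{kj}>0\}.
\]
We say that $k$ \emph{wins} the clusters of $I_k$. Almost surely, these sets partition $U$. If $|I_k|\leq1$, we say that $k$ \emph{lands} on the cluster that maximises $\Delta_{kj}$. The vectors $X_k\in\R^U$ are independent centred Gaussian vectors. Writing $P_j$ for the shares of $\mu_*$, D2 shows that their common covariance is
\begin{equation}\label{e:cov}
\Gamma_{jj'}=\one_{j=j'}-P_j-P_{j'}+\sum_{j''}P_{j''}^2+O(\eps).
\end{equation}

\begin{Lemma}[Quench]\label{l:quench}
From a ready state, with probability $1-O(K^{-2})$, a quench with any $\beta\geq\beta_Q$ gives a quenched state. The centroid of a locked cluster remains its only pure centroid. The pure centroids of a free cluster are exactly those that land on it.
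\end{Lemma}

\begin{proof}
Each of the following properties fails with probability $O(K^{-2})$.
\begin{itemize}
\item[(a)] $\norm{\xi_k}^2\leq K^4d$ for all $k$. This is Markov's inequality.
\item[(b)] $|\ip{\xi_k,x_i-m_j}|\leq K^{-6}$ for all $k$, all $j$ and all $i\in C_j$. This follows from D3 and the Gaussian tail bound.
\item[(c)] $|X_{kj}-X_{lj}|\geq K^{-5}$ and $|\Delta_{kj}-\Delta_{kj'}|\geq K^{-5}$ for all free $k\neq l$ and all $j\neq j'$ in $U$. There are $O(K^3)$ such variables, and their densities are bounded by an absolute constant. Indeed, $\Gamma_{jj}\geq(1-P_j)^2-O(\eps)\geq0.2$, and $X_{kj}-X_{kj'}$ has variance at least 1 and is independent of the other vectors $X_l$.
\end{itemize}
Assume (a)--(c). The perturbations have norm at most $K^{-8}$, so the margins \eqref{e:margin} hold. Locked centroids therefore stay pure. This settles the case $u=0$.

Each free centroid is within $O(\eta K^{-8})$ of $\mu_*$ before the perturbation. Expanding $-\frac12\norm{x_i-\mu_k}^2$ around $\mu_*$, and using (a) and (b), we find that its score at $i\in C_j$, $j\in U$, is
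\[
\eta\big(X_{kj}+O(K^{-6})\big)+\text{a term independent of }k .
\]
By (c), and since $\beta\eta\geq K^6$, each free cluster goes to its winner, and all other responsibilities on it are at most $e^{-K/2}$. A centroid with $|I_k|=1$ thus becomes pure. A centroid with $|I_k|\geq2$ becomes mixed by D1, with negligible shares outside $I_k$.

If $I_k$ is empty, then $\ln w_{ik}=\beta\eta(\Delta_{kj}+O(K^{-6}))+O(\ell)$ for $i\in C_j$, $j\in U$. On locked clusters, $\ln w_{ik}\leq-\beta/4$, which is far smaller because $\eta|\Delta_{kj}|=O(K^{-8})$. By (c), the cluster with the largest $\Delta_{kj}$ outweighs every other by a factor at least $e^{K/2}$. So $k$ becomes pure on it.
\end{proof}

\subsection{Progress Made by a Quench}\label{s:progress}

\begin{Lemma}[Progress]\label{l:progress}
There is an absolute constant $\alpha\in(0,1/4]$, the same for all $A\geq2$, such that the following holds in every ready state with $u\geq2$.
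\begin{itemize}
\item[(i)] The number $Y$ of clusters on which exactly one centroid lands satisfies $\E Y\geq\alpha u$.
\item[(ii)] If $u\geq K/2$, then with probability $1-O(K^{-1/2})$, at least $\alpha K$ centroids win exactly one cluster and at least $\alpha K$ centroids win none.
\end{itemize}
\end{Lemma}

We fix $A=12/\alpha$ for the whole paper.

\begin{proof}
Let $u_0$ be a large absolute constant. Below, $c$ and $C$ are positive absolute constants.

\medskip\noindent\emph{Small $u$.} Suppose $u<u_0$, and index the free centroids by $U$. Project each $\xi_k$ on the span of the vectors $m_j-\mu_*$, $j\in U$. This span has dimension below $u_0$, and these vectors have norm at most 2. With probability at least $c$, each projection is within $0.1$ of $m_k-\mu_*$, so that $|X_{kj}-\Gamma_{kj}|\leq0.2$. By \eqref{e:cov}, $\Gamma_{jj}-\Gamma_{kj}\geq0.9$ for $k\neq j$. Then $I_k=\{k\}$ for all $k$, and $Y=u$.

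\medskip\noindent\emph{One centroid against the others.} From now on $u\geq u_0$. By \eqref{e:cov}, the entries of $\Gamma-I$ are at most $(\ln u)^{-2}$ in absolute value. Let $\tau=\sqrt{2\ln u}$, and let $\bar\Phi$ be the standard Gaussian tail function. Fix a free centroid $k$, and put
\[
M_j=\max_{l\neq k}X_{lj},\qquad t_j=\bar\Phi\big(M_j/\sqrt{\Gamma_{jj}}\big).
\]
Each $t_j$ is the minimum of $u-1$ independent uniform variables. Hence $\E t_j=1/u$, $\Prob(t_j<a/u)\leq a$ for $a>0$, and $\Prob(t_j>u^{-0.9})\leq e^{-u^{0.1}/2}$. Let $G$ be the event that
\[
u^{-3}\leq t_j\leq u^{-0.9}\ \text{ for all }j,\qquad
\sum_jt_j\leq8,\qquad
\#\Big\{j:t_j<\frac1{64u}\Big\}\leq\frac u8 .
\]
A union bound and Markov's inequality give $\Prob(G)\geq1/2$. Condition on the vectors $X_l$, $l\neq k$, and assume $G$. Then $0.9\tau\leq M_j\leq2\tau$ for all $j$. At such points, $\bar\Phi$ is comparable to the Gaussian density divided by $\tau$, and this density changes by a bounded factor over distances $O(1/\tau)$.

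Let $E_j^+$ and $E_j^-$ be the events that $X_{kj}$ lies in $(M_j,M_j+1/\tau)$ and in $(M_j-1/\tau,M_j)$ respectively, while $X_{kj'}<M_{j'}-1/\tau$ for all $j'\neq j$. These events are pairwise disjoint. On $E_j^+$, centroid $k$ wins only $j$. On $E_j^-$, it wins nothing and lands on $j$.

Each of the two intervals has probability at least $ct_j$. Given a value of $X_{kj}$ in either of them, the other coordinates are Gaussian, with variances at most $\Gamma_{j'j'}$ and means at most $4\tau(\ln u)^{-2}\leq1/\tau$ in absolute value. \v{S}id\'ak's inequality \cite{Sidak} states that $\Prob(|W_j|\leq b_j\text{ for all }j)\geq\prod_j\Prob(|W_j|\leq b_j)$ for any centred Gaussian vector $W$. Applied with the bounds $M_{j'}-2/\tau$, it shows that the other coordinates satisfy their constraints with probability at least $\prod_{j'}(1-Ct_{j'})\geq e^{-16C}$. Thus $E_j^+$ and $E_j^-$ have conditional probability at least $ct_j$.

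On $G$, any set $V\subseteq U$ with $|V|\geq u/4$ has $\sum_{j\in V}t_j\geq1/512$. So there is an absolute $c_1>0$ such that, conditionally, for every such $V$,
\begin{equation}\label{e:land}
\Prob(|I_k|=1)\geq c_1,\qquad \Prob(I_k=\emptyset\text{ and $k$ lands in }V)\geq c_1 .
\end{equation}

\medskip\noindent\emph{Proof of (i).} Define winning and landing in the same way among the $u-1$ centroids other than $k$. Let $V$ be the set of clusters on which none of them lands. If $I_k=\emptyset$, putting $k$ back changes neither the winners nor where the others land. One of the events $G\cap\{|V|\geq u/4\}$ and $G\cap\{|V|<u/4\}$ has probability at least $1/4$.

In the first case, \eqref{e:land} shows that $k$ lands alone with probability at least $c_1/4$. By symmetry between the centroids, $\E Y\geq c_1u/4$.

In the second case, note that fewer than $u$ centroids land. So at most $|V|$ clusters receive two or more, and at least $u-2|V|>u/2$ clusters receive exactly one. With conditional probability at least $c_1$, we have $I_k=\emptyset$ and then $Y\geq u/2-1$. Hence $\E Y\geq c_1(u/2-1)/4$.

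\medskip\noindent\emph{Proof of (ii).} By \eqref{e:land}, both counts have mean at least $c_1u/2$. If $X_k$ is resampled, so that $I_k$ becomes $I_k'$, each count changes by at most $1+|I_k|+|I_k'|$. For $j\neq j'$,
\[
\Prob(j,j'\in I_k)\leq\Prob(X_{kj}+X_{kj'}\geq1.8\tau)+2e^{-u^{0.1}/2}\leq u^{-1.5}.
\]
Since $\E|I_k|=1$, this gives $\E|I_k|^2\leq2\sqrt u$. The Efron--Stein inequality \cite{BLM} bounds the variance by half the sum over $k$ of the expected squared changes, hence by $Cu^{3/2}$. Chebyshev's inequality concludes, for $\alpha$ small enough.
\end{proof}

\subsection{Selection by Three Swings}

\begin{Lemma}[Selection]\label{l:select}
Take a quenched state in which $n_j\geq1$ for at least $\alpha K$ clusters. Then $S_{\gamma_1},S_{\gamma_2},S_{\gamma_3},R$ give a settled state in which every cluster with $n_j=1$ is locked.
\end{Lemma}

\begin{proof}
Call $(k,j)$ a \emph{single} if $k$ is pure on $j$ and $n_j=1$. Note that $\sum_jn_j\leq K$.

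\medskip\noindent\emph{First swing.} Up to factors $1+O(\ell K^{-2})$, the quantity $e^{\gamma_1P_{kj}}$ is $\kappa K$ if $k$ is pure on $j$. It is 1 otherwise, except for at most one mixed centroid per cluster, for which it is at most $K^{0.6}$. Hence
\[
Z_j=K(1+\kappa n_j)\big(1+O(K^{-0.3})\big).
\]
Let $W=\frac1K\sum_j(1+\kappa n_j)^{-1}$. Jensen's inequality and the hypothesis give
\[
\frac1{1+\kappa}\leq W\leq1-\frac{\alpha\kappa}{1+\kappa}.
\]
Since $\ell\eps=o(\kappa^2)$, \eqref{e:swing} shows that a centroid that is pure on $j$ gets the share
\[
P'_{kj}=\frac{\kappa}{\kappa+(1+\kappa n_j)W}\big(1+o(\kappa^2)\big).
\]
All other shares are $O(K^{-0.4})$, because all row sums are at least $1/2$. If $n_j=1$, the denominator lies in $[1+\kappa,\,1+(2-\alpha)\kappa]$. If $n_j\geq2$, it is at least $1+2\kappa-\kappa^2$. With $q=\kappa/(1+2\kappa)$, we obtain
\[
1+\frac{\alpha\kappa}2\leq\frac{P'_{kj}}q\leq1+2\kappa\ \text{ for singles},\qquad
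\frac{P'_{kj}}q\leq1+2\kappa^2\ \text{ for all other pairs}.
\]

\medskip\noindent\emph{Second swing.} Here $\gamma_2\leq\ell^2$ and $e^{\gamma_2P'_{kj}}=(\eps K)^{P'_{kj}/q}$. We have $K^\kappa=\ell^A$, $\eps^\kappa\to1$ and $K^{\kappa^2}\to1$. Since $\alpha A/2=6$, it follows that
\[
(1-o(1))\,\eps\ell^6K\leq e^{\gamma_2P'_{kj}}\leq K\ \text{ for singles},\qquad
e^{\gamma_2P'_{kj}}\leq2\eps K\ \text{ for all other pairs}.
\]
Moreover, $e^{\gamma_2P'_{kj}}=1+o(1)$ unless $k$ was pure on $j$. So $Z_j\leq3K$ whenever $n_j\leq1$, which is the case for at least $K/2$ clusters. Together with $Z_j\geq K$, this puts every row sum in $[1/6,3]$. By \eqref{e:swing}, the new shares satisfy
\[
P''_{kj}\geq\eps\ell^6/20\ \text{ for singles},\qquad P''_{kj}\leq13\eps\ \text{ for all other pairs}.
\]

\medskip\noindent\emph{Third swing.} Now $\gamma_3P''_{kj}\geq\ell^2/20$ for singles, $\gamma_3P''_{kj}=O(\ell^{-4})$ for all other pairs, and $\gamma_3\eps=\ell^{-4}$. Declare the singles locked, and everything else free. By \eqref{e:swing}, on a locked cluster, every centroid but its own has responsibility at most $e^{-\ell^2/21}$. On a free cluster, every centroid has responsibility $(1+O(\ell^{-4}))/K$.

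A locked centroid therefore has share at least $0.45$ in its cluster and $O(1/K)$ in every other. The free centroids are uniform. For free $k,l$, we have $\ln(w_{ik}/w_{il})=O(\ell^{-4})$ at every observation, so the spread is $O(\ell^{-4})$. If exactly one centroid is free, it is pure on the only free cluster, and we declare this pair locked as well. Lemma \ref{l:rest} now applies.
\end{proof}

\subsection{Conclusion of the Proof}

\paragraph{Locking all clusters.} Suppose that a period starts from a ready state with $u$ free clusters. Call it \emph{regular} if the conclusion of Lemma \ref{l:quench} holds and, when $u\geq K/2$, so does that of Lemma \ref{l:progress}(ii). Given the past, this has probability $1-O(K^{-1/2})$.

After the quench of a regular period, at least $\alpha K$ clusters have $n_j\geq1$. This comes from the locked clusters if $u<K/2$, and from the centroids that win exactly one cluster otherwise. By Lemmas \ref{l:select} and \ref{l:forget}, the period ends in a ready state with at most $u-Y$ free clusters, where $Y=0$ if $u=0$.

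Let $u_t$ be the number of free clusters after $t$ periods if all were regular, and let $u_t=0$ otherwise. Lemma \ref{l:progress}(i) gives $\E u_{t+1}\leq(1-\alpha)\E u_t$. At $t=\lceil A\ell\rceil$, we get $\E u_t\leq Ke^{-\alpha A\ell}=K^{-11}$. So all periods are regular and all clusters end up locked, except with probability $O(\ell K^{-1/2})+K^{-11}\leq K^{-1/3}$. By D3, a pure centroid is within $5K^{-2}$ of its cluster mean. Each period has $8+3J$ steps. This proves (i).

\paragraph{The final EM steps.} Let $\beta=\sigma^{-2}\geq K^2$. Let $B$ be the set of states with $\norm{\mu_j-m_j}\leq0.1$ for all $j$, equipped with the norm $\max_j\norm{\cdot}$. By D2, distinct means are at distance at least $1.4$. So, on $B$, every responsibility is within $Ke^{-\beta/2}$ of the indicator of the true label, and $F_\beta$ maps $B$ into itself. Moreover,
\[
\nabla_{\mu_l}w_{ik}=\beta w_{ik}(\one_{k=l}-w_{il})(x_i-\mu_l)
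\]
has norm $O(K\beta e^{-\beta/2})$, and $\sum_iw_{ik}\geq N/(2K)$. The Lipschitz constant of $F_\beta$ on the convex set $B$ is thus $O(K^3\beta e^{-\beta/2})\leq1/2$. Let $\hat\mu$ be its unique fixed point in $B$.

Projecting the centroids on the convex hull of the data does not decrease $L$, so a global maximiser exists. By D3, $L(m_1,\dots,m_K)\geq-\beta K^{-14}$. If some $m_j$ has no centroid within distance $0.1$, then
\[
L(\mu)\leq\ell-p_j\beta\,(0.09)^2/2<-\beta K^{-14}.
\]
Every global maximiser therefore lies in $B$ after relabelling. It is a critical point of $L$, hence a fixed point of $F_\beta$, hence equal to $\hat\mu$. By (i), the last period ends in $B$ up to relabelling. This proves (ii) and completes the proof of Theorem \ref{t:main}. \qed

\end{document}
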